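# A Sharp Cubic Cooling Condition for the Deterministic Annealing Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—*It is shown that the deterministic annealing neural network for convex programming can be cooled too slowly, and the designs that always converge are determined. The network has at least three neurons, a quadratic penalty, uncoupled strictly increasing $C^1$ activation functions, and a positive $C^1$ temperature $T(t)$ that decreases to zero. The programs have locally Lipschitz gradients, an optimal solution, and a Lagrange multiplier. The state converges to an optimal solution for every such program and every initial state if and only if $\int T\,dt=\infty$, $\int T^3dt<\infty$, and each activation function approaches its finite saturation levels integrably. Earlier summability conditions require $\int T^2dt<\infty$. For each schedule with $\int T^3dt=\infty$, a $C^\infty$ program with one linear constraint is constructed on which no trajectory converges. For locally $\alpha$-Hölder gradients, $0<\alpha\le1$, the exact exponent is $2+\alpha$.*

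**Keywords**—Recurrent neural network, Convex programming, Cooling schedule, Convergence analysis.

## 1. INTRODUCTION

A recurrent neural network solves an optimization problem by settling at a state that represents a solution. In the deterministic annealing neural network of Wang (1994), the net inputs follow the negative gradient of $T(t)f+p$. Here $f$ is the objective function, $p$ is a penalty function, and $T(t)$ is a temperature that decreases to zero. The designer chooses the activation function and the cooling schedule. Wang offered polynomial, exponential, and logarithmic schedules and, by analogy with simulated annealing, recommended slow cooling. For simulated annealing the correct schedules are known exactly, and a monotone schedule can fail only by being too fast (Hajek, 1988). It is natural to ask whether the same is true of the deterministic network.

The case of a linear activation function has been studied extensively under the name of hierarchical minimization. Attouch and Czarnecki (2010) proved convergence when $\int T\,dt=\infty$ and a further summability condition holds, and Attouch, Cabot, and Czarnecki (2018) refined that condition. For a quadratic penalty and nonzero multipliers, both conditions require $\int T^2dt<\infty$. Accordingly, the recent analysis of Boţ, Chenchene, Csetnek, and Hulett (2025) gives convergence for $T(t)\sim t^{-\eta}$, under quadratic growth of the penalty, when $1/2<\eta\le1$. Slower schedules have been treated by comparing the trajectory with a moving optimal or nearly optimal point, under additional assumptions such as strong convexity or linearity of the program (Attouch & Cominetti, 1996; Baillon & Cominetti, 2001; see also Cominetti & Courdurier, 2002).

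With a nonlinear activation function the network is a mirror flow. Convergence of autonomous mirror flows was proved for convex objectives and Bregman kernels by Alvarez, Bolte, and Brahic (2004), and for definable objectives and kernels with closed domain by Chen, Fan, and So (2026). On the negative side, Gilbert, Gonzaga, and Karas (2005) constructed ill-behaved central paths, and Bolte and Pauwels (2022) constructed a kernel whose flow does not converge. These results do not identify the schedules and activation functions for which the annealing network works.

In this paper, those schedules and activation functions are characterized. Consider networks with at least three neurons, the quadratic penalty, uncoupled increasing activation functions, and a monotone schedule. Such a network converges to an optimal solution of every convex program with locally Lipschitz gradients, an optimal solution, and a multiplier exactly when

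$$\int_0^\infty T\,dt=\infty,\qquad \int_0^\infty T^3dt<\infty,$$

and the activation functions have integrable tails. Thus the polynomial schedule works exactly for $1/3<\eta\le1$, and no logarithmic schedule works for all these programs. The first integral condition is familiar. The main contribution is the cubic condition, with both its sufficiency and its necessity.

Three ideas are taken from earlier work. Moving comparison points are used as by Baillon and Cominetti (2001). The last step of the convergence proof is the argument of Opial (1967), in the Bregman form used by Alvarez et al. (2004). The counterexamples are built from nested convex sets with alternating tilts, in the spirit of Gilbert et al. (2005) and Bolte and Pauwels (2022).

The paper has seven sections. Section 2 specifies the programs, and Section 3 specifies the network. Section 4 contains the convergence theorem, its converses, and the characterization. Section 5 draws the consequences for design, Section 6 gives three examples, and Section 7 concludes.

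## 2. PROBLEM FORMULATION

Let $\mathbf V=\prod_{i=1}^N(a_i,b_i)$, with $-\infty\le a_i<b_i\le\infty$, be the range of the activation function. Let $\mathbf B$ be its closure in $\mathbf R^N$. Consider the program

$$\text{minimize } f(v)\quad\text{subject to } g(v)\le0,\quad v\in\mathbf B, \tag{1}$$

where $f,g_1,\dots,g_m$ are differentiable convex functions on $\mathbf R^N$. The penalty function is that of Wang (1994, eqns (7) and (8)):

$$p(v)=\tfrac12\|g(v)^+\|^2, \tag{2}$$

where $+$ denotes the componentwise positive part. An affine equality $h(v)=0$ is included as the pair $\pm h(v)\le0$, which contributes $h(v)^2/2$ to $p$.

For $0<\alpha\le1$, the program is *of class $C^{1,\alpha}$* if the gradients of $f$ and the $g_i$ are locally $\alpha$-Hölder continuous. It is *regular* if it has an optimal solution, with value $f^*$, and a *multiplier*, that is, a vector $\lambda\ge0$ such that

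$$f(v)+\lambda^\top g(v)\ge f^*\quad\text{for all }v\in\mathbf B. \tag{3}$$

A program with an optimal solution is regular whenever some feasible point satisfies all nonaffine inequalities strictly (Rockafellar, 1970, Theorem 28.2). In particular, it is regular if all constraints are affine.

The energy function is $E(v,T)=Tf(v)+p(v)$. For a multiplier $\lambda$, define

$$\begin{aligned}\Gamma_\lambda(v,T)&=E(v,T)-Tf^*+\tfrac12T^2\|\lambda\|^2\\&=T\,[f(v)+\lambda^\top g(v)^+-f^*]+\tfrac12\|g(v)^+-T\lambda\|^2 .\end{aligned}\tag{4}$$

By eqn (3), both terms in the second line are nonnegative on $\mathbf B$.

## 3. NETWORK DYNAMICS

The network is

$$\dot u(t)=-T(t)\nabla f[v(t)]-\nabla p[v(t)],\qquad v(t)=F[u(t)]. \tag{5}$$

Throughout, $v_i=F_i(u_i)$, where $F_i$ is $C^1$ and strictly increasing with range $(a_i,b_i)$. The temperature is positive, $C^1$, nonincreasing, and tends to zero. Solutions exist locally by Peano's theorem. Their uniqueness is never used, and all statements apply to every solution. The letter $C$ denotes constants that may depend on the program and the trajectory, but not on time.

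Three conditions will be considered.

**(A)** For each $i$, $\int_{-\infty}^0[F_i(s)-a_i]\,ds<\infty$ if $a_i$ is finite, and $\int_0^\infty[b_i-F_i(s)]\,ds<\infty$ if $b_i$ is finite.

**(T1)** $\int_0^\infty T(t)\,dt=\infty$.

**(T2)** $\int_0^\infty T(t)^{2+\alpha}dt<\infty$.

Let $\Phi_i(s)=\int_0^sF_i$, and let $\phi_i(\omega)=\sup_s\{\omega s-\Phi_i(s)\}$ be its conjugate. Put

$$D_i(\omega,s)=\Phi_i(s)-\omega s+\phi_i(\omega)=\int_{F_i^{-1}(\omega)}^{s}[F_i(\zeta)-\omega]\,d\zeta\ \ge0, \tag{6}$$

with $F_i^{-1}(a_i)=-\infty$ and $F_i^{-1}(b_i)=\infty$. Write $\Phi(u)$, $\phi(w)$, and $D(w,u)$ for the sums over the coordinates. Thus $D(w,u)$ is the Bregman distance between $w$ and $F(u)$.

The function $\phi$ is finite and continuous on $\mathbf V$. Condition (A) says exactly that it is finite on $\mathbf B$. It is then continuous on $\mathbf B$, because a finite lower semicontinuous convex function on an interval is continuous. The following standard facts are proved in the Appendix.

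**LEMMA 1.** *Assume (A), and let $w^k\to w$ in $\mathbf B$.*

*(i) If $D(w^k,u^k)$ is bounded, then $F(u^k)$ is bounded.*

*(ii) If $D(w^k,u^k)\to0$, then $F(u^k)\to w$.*

*(iii) If $F(u^k)\to w$, then $D(w,u^k)\to0$.*

**LEMMA 2.** *For every $C^1$ curve $w(t)$, a solution of eqn (5) satisfies*

$$\frac{d}{dt}\big[\Phi(u)-w^\top u\big]\le E(w,T)-E(v,T)-\dot w^\top u. \tag{7}$$

*If $E$ is bounded below on $\mathbf V\times(0,T(0)]$, as it is for a regular program, then the solution extends to $[0,\infty)$ and*

$$\|u(t)\|+|\Phi[u(t)]|\le C(1+t). \tag{8}$$

*Proof.* The derivative equals $(v-w)^\top\dot u-\dot w^\top u$. By convexity,

$$(v-w)^\top\dot u=\nabla E(v,T)^\top(w-v)\le E(w,T)-E(v,T),$$

which gives eqn (7).

For a constant $w\in\mathbf V$, eqn (7) yields $\Phi(u)-w^\top u\le C(1+t)$. Applying $\Phi(u)\ge w'^\top u-\phi(w')$ at the vertices $w'$ of a small cube around $w$ yields $\Phi(u)-w^\top u\ge c\|u\|-C$ with $c>0$. These two bounds give eqn (8) and exclude escape in finite time. ■

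The following normalization will be used. For $\gamma_i\ne0$, the substitution $v_i=v_i^0+\gamma_i\tilde v_i$, $u_i=\tilde u_i/\gamma_i$ turns eqn (5) into a network of the same form. It preserves the schedule, condition (A), and the smoothness and regularity of the program. Hence each range $(a_i,b_i)$ may be translated, scaled, or reflected.

## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence to an Optimal Solution

An optimal solution $v^*$ generally misses the minimum of $E(\cdot,T)$ by an amount of order $T^2$. This is the source of the square-integrability condition. The next lemma shows that a displacement proportional to $T$ removes the whole $T^2$ term, at every optimal solution. Neither uniqueness of multipliers nor strict complementarity is needed.

**LEMMA 3.** *Let $v^*$ be an optimal solution of a regular program of class $C^{1,\alpha}$. There are a multiplier $\lambda$, a vector $d$, and $\delta>0$ such that $v^*+2\delta d\in\mathbf B$ and*

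$$\Gamma_\lambda(v^*+Td,T)\le CT^{2+\alpha}\qquad(0<T\le\delta). \tag{9}$$

*Proof.* Let $I=\{i:g_i(v^*)=0\}$, and put $n_0=\nabla f(v^*)$ and $n_i=\nabla g_i(v^*)$. Let $\mathbf K$ be the polyhedral cone of vectors $d$ such that $v^*+\tau d\in\mathbf B$ for small $\tau>0$. Define

$$\chi(d)=n_0^\top d+\tfrac12\sum_{i\in I}\big[(n_i^\top d)^+\big]^2 .$$

Take any multiplier $\hat\lambda$. By eqn (3), $\hat\lambda_i=0$ for $i\notin I$, and $v^*$ minimizes $f+\hat\lambda^\top g$ on $\mathbf B$. Hence $n_0^\top d\ge-\sum_{i\in I}\hat\lambda_i(n_i^\top d)^+$ on $\mathbf K$, and so $\chi\ge-\|\hat\lambda\|^2/2$ there.

Minimizing $\chi$ on $\mathbf K$ is the same as minimizing $n_0^\top d+\|s\|^2/2$ subject to $d\in\mathbf K$ and $s_i\ge n_i^\top d$ for $i\in I$. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there (Frank & Wolfe, 1956). Let $d$ minimize $\chi$ on $\mathbf K$. Put $\lambda_i=(n_i^\top d)^+$ for $i\in I$, and $\lambda_i=0$ otherwise.

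Then $\nabla\chi(d)=\nabla(f+\lambda^\top g)(v^*)$. Because $\mathbf K$ is a convex cone,

$$\nabla\chi(d)^\top e\ge0\quad(e\in\mathbf K),\qquad\nabla\chi(d)^\top d=0 .$$

The first relation shows that $v^*$ minimizes $f+\lambda^\top g$ on $\mathbf B$, so $\lambda$ is a multiplier. The second gives $n_0^\top d=-\|\lambda\|^2$, so $\chi(d)=-\|\lambda\|^2/2$.

For small $T$, the constraints outside $I$ remain inactive at $v^*+Td$. Also,

$$f(v^*+Td)=f^*+Tn_0^\top d+O(T^{1+\alpha}),\qquad g_i(v^*+Td)=Tn_i^\top d+O(T^{1+\alpha})\quad(i\in I).$$

Therefore $E(v^*+Td,T)=Tf^*+T^2\chi(d)+O(T^{2+\alpha})$, which gives eqn (9). ■

**THEOREM 1.** *Assume (A), (T1), and (T2). For every regular program of class $C^{1,\alpha}$, in any dimension, every trajectory $v(t)$ converges to an optimal solution.*

*Proof.* For each optimal solution, fix one choice of $\lambda$, $d$, and $\delta$ from Lemma 3.

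*Step 1: Distance to a moving point.* Let $v^*$ be optimal. Put $w(t)=v^*+T(t)d$ for $t\ge t_0$, where $T(t_0)\le\delta$, and put $w'=v^*+2\delta d$. The inequality $\Phi_i(u_i)\ge w_i'u_i-\phi_i(w_i')$ gives

$$D_i(w_i,u_i)\ge(2\delta-T)\,d_iu_i+\phi_i(w_i)-\phi_i(w_i').$$

Since $D_i\ge0$ and $\phi_i$ is bounded between $v_i^*$ and $w_i'$, it follows that $\delta(d_iu_i)^+\le D_i(w_i,u_i)+C$.

Choose a constant $M$ so large that

$$L(t):=\Phi(u)-w^\top u+M\ge1+D(w,u).$$

Then $\sum_i(d_iu_i)^+\le CL$. Moreover,

$$-\dot w^\top u=|\dot T|\,d^\top u=|\dot T|\Big[2\sum_i(d_iu_i)^+-\sum_i|d_iu_i|\Big].$$

Equations (7) and (9) now give

$$\dot L+\Gamma_\lambda(v,T)+|\dot T|\sum_i|d_iu_i|\le CT^{2+\alpha}+C|\dot T|L. \tag{10}$$

Both $T^{2+\alpha}$ and $|\dot T|$ are integrable. By Gronwall's inequality $L$ is bounded, so the right side of eqn (10) is integrable. Since $L\ge1$, it follows that $L$ converges and that

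$$\int_0^\infty\Gamma_\lambda(v,T)\,dt<\infty,\qquad\int_0^\infty|\dot T|\,|d_iu_i|\,dt<\infty\quad\text{for all }i. \tag{11}$$

Because $\phi[w(t)]\to\phi(v^*)$, the distance $D[w(t),u(t)]$ also converges. By Lemma 1(i), $v(t)$ is bounded.

*Step 2: Every cluster point is optimal.* Take a compact subset of $\mathbf B$ containing the trajectory and at least one optimal solution. Let $\mathbf S$ be the set of optimal solutions in this subset. Define the continuous function

$$\mu(t)=\min_{w\in\mathbf S}D[w,u(t)].$$

Fix $\varepsilon>0$. There are $c>0$ and $t_1$ such that

$$t\ge t_1\ \text{ and }\ \mu(t)\ge\varepsilon\quad\Longrightarrow\quad E[v(t),T(t)]\ge T(t)(f^*+c).$$

Otherwise, along some sequence of times tending to infinity, $\mu\ge\varepsilon$ and $f(v)+p(v)/T\le f^*+o(1)$. A subsequence of these states would converge to a point of $\mathbf S$, contradicting Lemma 1(iii).

Apply eqn (7) to each constant $w\in\mathbf S$. On any interval $[s,t]\subset[t_1,\infty)$ where $\mu\ge\varepsilon$, it gives $\mu(t)\le\mu(s)-c\int_s^tT$. By (T1), $\mu$ falls below $\varepsilon$ at some time after $t_1$, and it cannot exceed $\varepsilon$ afterwards. Thus $\mu(t)\to0$. By Lemma 1(ii) and the compactness of $\mathbf S$, every cluster point of $v(t)$ lies in $\mathbf S$.

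*Step 3: There is only one cluster point.* Let $J$ be the set of indices $i$ such that $d_i\ne0$ for at least one optimal solution. By eqn (11),

$$\int_0^\infty|\dot T|\sum_{i\in J}|u_i|\,dt<\infty,\qquad\text{whereas}\qquad\int_0^\infty\frac{|\dot T|}{T}\,dt=\infty .$$

Hence $T(t_k)\sum_{i\in J}|u_i(t_k)|\to0$ along some sequence $t_k\to\infty$. After passing to a subsequence, $v(t_k)\to\bar v$, and $\bar v$ is optimal by Step 2.

Let $w(t)=\bar v+T(t)d$ be the moving point of $\bar v$. Its vector $d$ is supported in $J$. By Lemma 1(iii),

$$D[w(t_k),u(t_k)]=D[\bar v,u(t_k)]+\phi[w(t_k)]-\phi(\bar v)-T(t_k)\,d^\top u(t_k)\to0 .$$

By Step 1, $D[w(t),u(t)]$ has a limit, and that limit must be zero. Lemma 1(ii) gives $v(t)\to\bar v$. ■

**REMARK.** Equations (4) and (9) give

$$\inf_{v\in\mathbf B}E(v,T)-Tf^*=-\tfrac12\|\lambda\|^2T^2+O(T^{2+\alpha}).$$

For $\mathbf B=\mathbf R^N$, the condition of Attouch et al. (2018), in the present time scale, is that this quantity be integrable along the schedule. If $\lambda\ne0$, that is equivalent to $\int T^2dt<\infty$. The $T^2$ term is harmless, however, because it is the same near all optimal solutions. Only the remainder distinguishes one from another.

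### 4.2. Failure under Slow Cooling

The remainder can in fact drive the state along the optimal set indefinitely. Fix a convex $C^\infty$ function $\psi$ such that $\psi=0$ on $(-\infty,0]$, $0<\psi'\le1$ on $(0,\infty)$, and $\psi'=1$ on $[1,\infty)$. Then $s-1\le\psi(s)\le s^+$.

Put $\rho_k=4^{-k}$. For signs $\sigma_k=\pm1$ and summable weights $\epsilon_k>0$, define

$$\begin{gathered}\ell_k(x,y)=y-\rho_k(2+\sigma_kx),\qquad W(x)=\psi(x-1)+\psi(-x-1),\\ G(x,y)=W(x)+\sum_{k\ge1}\epsilon_k\psi[\ell_k(x,y)].\end{gathered}\tag{12}$$

The function $G$ is nonnegative and convex. It is $C^\infty$, because every derivative of $\psi$ is bounded and the gradients of the $\ell_k$ are uniformly bounded. Its zero set is $[-1,1]\times(-\infty,0]$.

Let $G_k$ be obtained by keeping $W$ and the first $k$ terms of the series. Since $3\rho_k<\rho_{k-1}$, the zero set of $G_k$ is

$$\{(x,y):|x|\le1,\ y\le\rho_k(2+\sigma_kx)\}.$$

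The unique point of this set with the largest $y$ is $(\sigma_k,3\rho_k)$.

Next, put $r=1+\alpha$ and

$$\theta(y)=y+2+\psi(-1-y),\qquad H(y,z)=\big[|z|^r+\theta(y)^r\big]^{1/r}-(y+2). \tag{13}$$

The function $\theta$ is smooth and convex, satisfies $\theta\ge\psi(1)>0$, and equals $y+2$ for $y\ge-1$. Hence $H$ is convex and of class $C^{1,\alpha}$, and it is $C^\infty$ if $\alpha=1$. Also $H\ge\psi(-1-y)\ge0$ and $|\partial_zH|\le1$.

With $v=(x,y,z)$, consider the program

$$\text{minimize }\ -z+H(y,z)+G(x,y)\quad\text{subject to }\ z=0 . \tag{14}$$

Its optimal value is $0$, and its optimal set is $[-1,1]\times[-1,0]\times\{0\}$. It is regular because $f+z\ge0$. Its energy satisfies

$$E(v,T)+\tfrac12T^2=\tfrac12(z-T)^2+T\,[H(y,z)+G(x,y)]. \tag{15}$$

Let $Q_k(v,T)$ be the right side of eqn (15) with $G_k$ in place of $G$. Put $q_k=(\sigma_k,3\rho_k,0)$ and $w_k(T)=(\sigma_k,3\rho_k,T)$.

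**LEMMA 4.** *Given $\epsilon_1,\dots,\epsilon_k$ and $\sigma_1,\dots,\sigma_k$, there are $c_k>0$ and $\tau_k\in(0,\rho_k)$ such that*

$$Q_k(v,T)\ge Q_k[w_k(T),T]+2c_kT^{2+\alpha}$$

*whenever $0<T\le\tau_k$ and $\|v-q_k\|\ge\rho_k$.*

*Proof.* As $z\to0$, uniformly for $\theta$ in compact subsets of $(0,\infty)$,

$$(|z|^r+\theta^r)^{1/r}-\theta=|z|^r\Big[\frac1{r\theta^{\alpha}}+o(1)\Big]. \tag{16}$$

Hence $Q_k[w_k(T),T]=[\gamma+o(1)]T^{2+\alpha}$, where $\gamma=1/[r(2+3\rho_k)^\alpha]$.

For $T<\rho_k$, the point $w_k(T)$ lies inside the sphere $\|v-q_k\|=\rho_k$. By convexity, it suffices to prove the inequality on that sphere. If it fails there, then there are $T_j\to0$ and points $v_j=(x_j,y_j,z_j)$ on the sphere with

$$Q_k(v_j,T_j)\le[\gamma+o(1)]T_j^{2+\alpha}.$$

All terms of $Q_k$ are nonnegative. Therefore

$$z_j=T_j\big[1+O(T_j^{\alpha/2})\big],\qquad H(y_j,z_j)+G_k(x_j,y_j)\le[\gamma+o(1)]T_j^{r}.$$

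Pass to a subsequence converging to $(\bar x,\bar y,0)$. Then $G_k(\bar x,\bar y)=0$ and $H(\bar y,0)=0$, so $\theta(\bar y)=\bar y+2$. Since $H$ dominates the left side of eqn (16) at $\theta=\theta(y)$,

$$\frac1{r(\bar y+2)^\alpha}\le\gamma .$$

Thus $\bar y\ge3\rho_k$. The only such point in the zero set of $G_k$ is $(\sigma_k,3\rho_k)$. The limit is therefore $q_k$, which is not on the sphere. This is a contradiction. ■

**THEOREM 2.** *Suppose that $\int_0^\infty T^{2+\alpha}dt=\infty$, and let $\sigma_k=(-1)^k$. The weights $\epsilon_k$ can be chosen, depending only on the schedule and $\alpha$, so that the following holds. For every activation function with $[-2,2]^3\subset\mathbf V$, every trajectory for program (14) has both $(1,0,0)$ and $(-1,0,0)$ as cluster points.*

*Proof.* Set $\epsilon_1=1$ and $t_0=0$. Suppose that $\epsilon_1,\dots,\epsilon_k$ and $t_{k-1}$ have been chosen, and take $c_k,\tau_k$ from Lemma 4. Choose $s_k\ge t_{k-1}+1$ with $T(s_k)\le\tau_k$. Then choose $t_k>s_k$ and $\epsilon_{k+1}$ so that

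$$c_k\int_{s_k}^{t_k}T^{2+\alpha}dt\ge k(1+s_k),\qquad\epsilon_{k+1}=\tfrac12\min\{\epsilon_k,\ c_kT(t_k)^{r}\}. \tag{17}$$

At the point $(\sigma_k,3\rho_k)$, every $\psi(\ell_j)$ is at most $1$. Hence, at that point,

$$G-G_k\le\sum_{j>k}\epsilon_j\le c_kT(t_k)^r .$$

Also $G\ge G_k$ everywhere. By Lemma 4 and eqn (15),

$$E[v,T(t)]-E[w_k(T(t)),T(t)]\ge c_kT(t)^{2+\alpha} \tag{18}$$

whenever $t\in[s_k,t_k]$ and $\|v-q_k\|\ge\rho_k$.

Now fix an activation function and a trajectory. The third net input satisfies

$$\dot u_3=-z+T(1-\partial_zH)\le-z+2T.$$

This is negative when $z\ge1$ and $T<1/2$, so $u_3(t)\le C$ for all $t$.

On $[s_k,t_k]$, let $L_k(t)=\Phi[u(t)]-w_k(T(t))^\top u(t)$. The point $w_k$ lies in the compact set $[-1,1]^3\subset\mathbf V$. Thus $L_k\ge-\phi(w_k)\ge-C$. By eqn (8), $L_k(s_k)\le C(1+s_k)$. These constants do not depend on $k$.

Suppose that $\|v(t)-q_k\|\ge\rho_k$ throughout $[s_k,t_k]$. Equations (7) and (18) give

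$$\dot L_k\le-c_kT^{2+\alpha}+|\dot T|u_3\le-c_kT^{2+\alpha}+C|\dot T| .$$

Integrating and using eqn (17) yields $k(1+s_k)\le C(1+s_k)$, which is false for large $k$.

Hence, for every large $k$, the trajectory comes within $\rho_k$ of $q_k$ during $[s_k,t_k]$. The points $q_k$ tend to $(1,0,0)$ for even $k$ and to $(-1,0,0)$ for odd $k$. ■

**REMARK.** Theorem 1 of Wang (1994) asserts that a steady state exists for every strictly decreasing schedule that tends to zero. Theorem 2, applied after normalization to the sigmoid activation function and a logarithmic schedule of that paper, shows that this assertion needs a further hypothesis. The Lyapunov function used there vanishes on the whole feasible region at $T=0$, so its decrease does not force the state to settle. What is lost is the steady state itself. Step 2 above uses only (A), (T1), and boundedness, so the cluster points of the sigmoid network are still optimal.

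### 4.3. Failure under Slow Saturation

The function $G$, with different signs and weights, also shows that (A) is necessary.

**THEOREM 3.** *Suppose that $N\ge2$ and (A) fails. There is a regular program, with a $C^\infty$ objective function and one affine constraint, on which no trajectory converges to an optimal solution under any schedule.*

*Proof.* After relabeling and normalization, we may assume that

$$[-2,2]\subset(a_1,b_1),\qquad a_2=0,\qquad b_2>1,\qquad\int_{-\infty}^0F_2(s)\,ds=\infty .$$

Write $(x,y)=(v_1,v_2)$. Any other coordinates will not enter the program. Minimize $G(x,y)$ subject to $y\ge0$. The optimal solutions are the points with $|x|\le1$ and $y=0$. Zero is a multiplier, and the penalty vanishes on $\mathbf V$.

Choose $\epsilon_1=1$ and $\epsilon_{k+1}=\epsilon_k\psi'(\rho_k/2)/8$. The intervals $Y_n=[4\rho_n,16\rho_n]$, $n\ge2$, cover $(0,1]$ and overlap only at their endpoints. The numbers

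$$J_n=\int_{F_2^{-1}(Y_n)}F_2(s)\,ds$$

therefore have an infinite sum. Choose $1=n_1<n_2<\cdots$ such that

$$\sum_{n=n_j+2}^{n_{j+1}-1}J_n\ge1, \tag{19}$$

and put $\sigma_k=(-1)^j$ for $n_j\le k<n_{j+1}$.

With $\kappa_k=\epsilon_k\psi'(\ell_k)$, the network is

$$\dot u_1=T\Big[\sum_k\sigma_k\rho_k\kappa_k-W'(x)\Big],\qquad\dot u_2=-T\sum_k\kappa_k\le0 .$$

Suppose that $|x|\le3/2$ and $y\in Y_n$, where $n_j+2\le n<n_{j+1}$. Put $\sigma=(-1)^j$. For $k\le n-3$, we have $\ell_k\le16\rho_n-32\rho_n<0$, so $\kappa_k=0$. The indices $n-2$, $n-1$, and $n$ all carry the sign $\sigma$. Finally, $\ell_n\ge\rho_n/2$, so

$$\sum_{k>n}\kappa_k\le\tfrac87\epsilon_{n+1}\le\tfrac17\kappa_n .$$

Consequently,

$$\sigma\sum_k\sigma_k\rho_k\kappa_k\ge\rho_n\Big(\sum_{k\le n}\kappa_k-\sum_{k>n}\kappa_k\Big)\ge\tfrac34\rho_n\sum_k\kappa_k\ge\tfrac3{64}\,y\sum_k\kappa_k .$$

If in addition $\sigma x\le1$, then $\sigma W'(x)\le0$, and hence

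$$\sigma\dot u_1\ge\tfrac3{64}F_2(u_2)\,|\dot u_2| . \tag{20}$$

Assume that a trajectory converges to an optimal solution, with $x(t)\to\bar x\in[-1,1]$. Then $u_1$ has a finite limit, and $u_2$ decreases to $-\infty$. Choose $\sigma=\pm1$ with $\sigma\bar x\le0$. Eventually $|x|\le3/2$ and $\sigma x\le1$.

For every large $j$ with $(-1)^j=\sigma$, the coordinate $y$ crosses all the intervals $Y_n$ appearing in eqn (19). By eqn (20), $\sigma u_1$ increases by at least $3/64$ during this crossing. These crossings occur arbitrarily late, which contradicts the convergence of $u_1$. ■

### 4.4. Characterization

**THEOREM 4.** *Let $N\ge3$ and $0<\alpha\le1$. Fix an activation function and a schedule as in Section 3. The following statements are equivalent.*

*(a) For every regular program of class $C^{1,\alpha}$, every trajectory converges to an optimal solution.*

*(b) Conditions (A), (T1), and (T2) hold.*

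*For $\alpha=1$, they are also equivalent to (a) restricted to programs with a $C^\infty$ objective function and a single affine equality or inequality constraint.*

*Proof.* Theorem 1 shows that (b) implies (a).

If (A) fails, apply Theorem 3. If (T2) fails, normalize the activation function and apply Theorem 2, with an objective function independent of $v_4,\dots,v_N$.

If (T1) fails, minimize $v_1$ subject to $v_1\ge c$, where $c\in(a_1,b_1)$. As long as $v_1>c$, we have $\dot u_1=-T$. If $u_1(0)>F_1^{-1}(c)+\int_0^\infty T\,dt$, then $v_1$ converges to a value greater than $c$.

For $\alpha=1$, all three counterexamples belong to the restricted class. ■

## 5. DESIGN METHODOLOGY

In this section $\alpha=1$. A design is called *admissible* if it satisfies statement (a) of Theorem 4, with $N\ge3$. By that theorem, the activation function and the schedule can be selected independently.

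### 5.1. Activation Function

Strict monotonicity is not enough. The area between the graph of $F_i$ and each finite saturation level must also be finite. The linear, logistic, hyperbolic tangent, exponential, and softplus functions satisfy (A), as does $s/\sqrt{1+s^2}$. The functions $\arctan s$ and $s/(1+|s|)$ do not, and no schedule makes them admissible. The gain and amplitude of an activation function have no effect on admissibility.

### 5.2. Temperature Parameter

Under (A), the three families proposed by Wang (1994) behave as follows. Here $\beta,\eta>0$ and $b>1$.

| Schedule | Admissible |
|---|---|
| $\beta(1+t)^{-\eta}$ | exactly for $1/3<\eta\le1$ |
| $\beta\,b^{-\eta t}$ | never, because it is too fast |
| $\beta[\log_b(t+b)]^{-\eta}$ | never, because it is too slow |

The enlargement from $1/2<\eta\le1$ to $1/3<\eta\le1$ includes the exponent that balances objective error against constraint violation in the following estimate. Rate estimates of this kind for the linear activation function are discussed by Boţ et al. (2025).

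**COROLLARY.** *Assume (A), and let $T(t)=\beta(1+t)^{-\eta}$ with $1/3<\eta<1$. For every regular program of class $C^{1,1}$, the state converges to an optimal solution and*

$$|f[v(t)]-f^*|+\|g[v(t)]^+\|=O\big(t^{-\min\{\eta,\,1-\eta\}}\big).$$

*Proof.* Convergence follows from Theorem 1. Take $\lambda$ as in eqn (11), and put $\Gamma(t)=\Gamma_\lambda[v(t),T(t)]$. By eqns (3) and (4),

$$\dot\Gamma=\dot T\,(f-f^*+T\|\lambda\|^2)-\sum_iF_i'(u_i)\dot u_i^2\le|\dot T|\,\lambda^\top(g^+-T\lambda)\le|\dot T|\,\|\lambda\|\sqrt{2\Gamma}.$$

Hence $\sqrt{2\Gamma(t)}\le\sqrt{2\Gamma(s)}+\|\lambda\|T(s)$ for $s\le t$.

By eqn (11), some $s\in[t/2,t]$ has $\Gamma(s)\le C/t$. Therefore $\Gamma(t)=O(t^{-1}+t^{-2\eta})$. The estimate now follows from

$$\|g^+\|\le\sqrt{2\Gamma}+T\|\lambda\|,\qquad-\|\lambda\|\,\|g^+\|\le f-f^*\le\Gamma/T .\qquad■$$

The bound is best at $\eta=1/2$. This schedule is not square integrable, but it is admissible.

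## 6. ILLUSTRATIVE EXAMPLES

Example 1 displays the cubic drift in a single fixed program. Example 2 shows why an inadmissibly fast schedule can look accurate. Example 3 shows that the multiplier assumption cannot be removed.

**EXAMPLE 1.** Take $r=2$ in eqn (13), and minimize $-z+H(y,z)$ subject to $z=0$. The optimal set is the half-line $y\ge-1$, $z=0$. Let $F(u)=u$, $T(0)\le1$, and $y(0)=z(0)=0$. With $\theta=y+2$ and $R=\sqrt{\theta^2+z^2}$, the network is

$$\dot y=\frac{Tz^2}{R(R+\theta)},\qquad\dot z=-z+T\Big(1-\frac zR\Big).$$

The region $y\ge0$, $0\le z\le1$ is invariant. In it, $z/R\le1/2$ and $R(R+\theta)\le3\theta^2$. Since $T$ is nonincreasing, $z(t)\ge(1-e^{-t})T(t)/2$. Also $d(\theta^3)/dt\ge Tz^2$. Hence

$$[y(t)+2]^3\ge8+\frac14\int_0^t(1-e^{-s})^2\,T(s)^3\,ds .$$

If $\int T^3dt=\infty$, the state escapes to infinity, although it started at an optimal solution. If (T1) holds and $\int T^3dt<\infty$, it converges by Theorem 1.

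**EXAMPLE 2.** Minimize $v$ over $[0,v_{\max}]$ with $F(u)=v_{\max}/(1+e^{-\xi u})$, $T(t)=\beta e^{-\eta t}$, and $u(0)=0$. Then $\dot u=-T$, and the steady state is

$$\frac{v_{\max}}{1+e^{\xi\beta/\eta}}.$$

It is never optimal, but its error is exponentially small in $\xi\beta/\eta$. A high gain can therefore conceal the failure of (T1) in a simulation.

**EXAMPLE 3.** Assume (T1) and $[-2,2]^2\subset\mathbf V$. With $\sigma_k=(-1)^k$ and $\epsilon_1=1$, minimize $-y$ subject to $G(x,y)\le0$. The optimal set is $[-1,1]\times\{0\}$. Since $\nabla G$ vanishes there, no multiplier exists. The weights can be chosen so that no trajectory converges, as follows.

Put $q_k=(\sigma_k,3\rho_k)$ and $Q_k=-Ty+G_k^2/2$. There are $c_k,\tau_k>0$ such that

$$Q_k(v,T)\ge Q_k(q_k,T)+2c_kT\qquad(0<T\le\tau_k,\ \|v-q_k\|\ge\rho_k).$$

By convexity it suffices to check this on the circle $\|v-q_k\|=\rho_k$. Failure there would produce a limit point on the circle with $G_k=0$ and $y\ge3\rho_k$, which is impossible.

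Choose $s_k$ and $t_k$ as in Theorem 2, now requiring

$$c_k\int_{s_k}^{t_k}T\,dt\ge k(1+s_k),\qquad\epsilon_{k+1}=\tfrac12\min\big\{\epsilon_k,\sqrt{c_kT(t_k)}\big\}.$$

Since $G(q_k)\le2\epsilon_{k+1}$, it follows that $E(v,T)-E(q_k,T)\ge c_kT$ whenever $t\in[s_k,t_k]$ and $\|v-q_k\|\ge\rho_k$. Moreover, $G\ge y-4$ gives $E\ge-4T-T^2/2$, so eqn (8) holds.

If the trajectory stayed at distance at least $\rho_k$ from $q_k$ throughout $[s_k,t_k]$, then eqn (7) with $w=q_k$ would give $k(1+s_k)\le C(1+s_k)$. Hence every trajectory has both $(1,0)$ and $(-1,0)$ as cluster points. Together with the necessity of (T1), this shows that no schedule works for all smooth convex programs that have optimal solutions.

## 7. CONCLUSIONS

In this paper, the admissible designs of the deterministic annealing neural network have been determined for the quadratic penalty, uncoupled increasing activation functions, monotone schedules, and at least three neurons. For regular convex programs with locally Lipschitz gradients, the temperature must be cube integrable but not integrable, and the activation functions must saturate integrably. These conditions are also sufficient. The exponent three is not improved by assuming a $C^\infty$ objective function and a single linear constraint.

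Several questions remain. They include the corresponding conditions for coupled activation functions, for other penalty functions, and for networks that treat nonlinear inequalities with slack neurons. Example 3 also suggests studying temperatures that are controlled by feedback from the state.

## APPENDIX

*Proof of Lemma 1.* Since $D$ is a sum of nonnegative terms, it suffices to treat one coordinate, whose index is omitted.

Suppose that $F(u^k)\ge w+3\varepsilon$ along a subsequence, where $\varepsilon>0$. Then $w+2\varepsilon$ and $w+3\varepsilon$ lie in the range of $F$, and eventually $w^k\le w+\varepsilon$. By eqn (6),

$$D(w^k,u^k)\ge\varepsilon\,\big[u^k-F^{-1}(w+2\varepsilon)\big].$$

The right side is at least the positive number $\varepsilon[F^{-1}(w+3\varepsilon)-F^{-1}(w+2\varepsilon)]$, and it tends to infinity if $F(u^k)\to\infty$. The case $F(u^k)\le w-3\varepsilon$ is symmetric. This proves (i) and (ii).

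For (iii), if $w$ is in the range of $F$, then $u^k\to F^{-1}(w)$ and eqn (6) applies directly. If $w$ is a finite endpoint of the range, then $u^k\to\pm\infty$. In that case $D(w,u^k)$ is the tail of an integral that converges by (A). ■

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $u$, $v$ | net input vector and activation state vector |
| $F$ | activation function |
| $\mathbf V$, $\mathbf B$ | range of $F$ and its closure |
| $f$, $g$, $p$ | objective, constraint, and penalty functions |
| $f^*$, $\lambda$ | optimal value and multiplier |
| $T(t)$ | temperature parameter |
| $E$, $\Gamma_\lambda$ | energy function and its excess over the multiplier bound |
| $\Phi$, $\phi$, $D$ | potential of $F$, its conjugate, and the Bregman distance |
| $\alpha$ | Hölder exponent of the gradients |
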